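\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{proof}{Proof}
\newtheorem{mydef}{Definition}
\newtheorem{exam}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Linear spaces of half-radial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A square matrix $A$ is half-radial if its 2-norm equals twice its numerical
radius $r(A)$. This property survives multiplication by a scalar but not
addition, and we ask how large a linear space of such matrices can be.
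We show that a complex space of half-radial $n\times n$ matrices has
dimension at most $\lfloor n^2/4\rfloor$, and a real space at most twice that.
Up to unitary similarity, both bounds are attained only by the space of all
matrices supported in an off-diagonal block of maximum size. Half-radial
matrices need not be nilpotent. Nevertheless, if they form a complex space of
dimension greater than $\lfloor (n-1)^2/4\rfloor$, then all of them satisfy
$A^2=0$, and for $n\geq3$ this threshold cannot be lowered. We then consider
matrices attaining the constant~$2$ in Crouzeix's inequality for a higher
power. For fixed $k\geq2$, a complex space on which $\|A^k\|=2r(A)^k$ has
dimension at most $3n$, and linear growth in $n$ does occur.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\ip{z}{w}=w^*z$ be the Euclidean inner product on $\C^n$, and let
$\|\cdot\|$ stand for the corresponding vector norm and for the matrix 2-norm.
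The \emph{field of values} and the \emph{numerical radius} of
$A\in\C^{n\times n}$ are
\[
W(A)\equiv\{\ip{Az}{z}:\ \|z\|=1\},\qquad
r(A)\equiv\max_{\zeta\in W(A)}|\zeta|.
\]
The numerical radius is a norm, and $\|A\|\leq2r(A)$. Hn\v{e}tynkov\'a and
Tich\'y \cite{HnTi2018} call a matrix \emph{half-radial} if
\begin{equation}\label{eq:half}
\|A\|=2r(A).
\end{equation}
A classical sufficient condition for \eqref{eq:half} is that the ranges of $A$
and $A^*$ are orthogonal, i.e., $A^2=0$; see \cite[Theorem~1.3-4]{GuRa1997}.
This condition is far from necessary. A half-radial matrix is the orthogonal
sum of a $2\times2$ nilpotent block and a second block, which is arbitrary
except for a bound on its numerical radius; see
\cite[Theorem~1.3-5]{GuRa1997} and \cite[Theorem~9]{HnTi2018}.

These results describe one matrix at a time. Since both sides of
\eqref{eq:half} are norms, it is natural to ask on which linear subspaces of
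$\C^{n\times n}$ they coincide. The standard example is the space of all
matrices
\begin{equation}\label{eq:corner}
\left[\begin{array}{cc}0&X\\0&0\end{array}\right],\qquad
X\in\C^{p\times(n-p)},
\end{equation}
whose dimension is $\lfloor n^2/4\rfloor$ for $p=\lfloor n/2\rfloor$.

Questions of this type have a long history for algebraic properties.
Gerstenhaber \cite{Ge1958} determined the largest spaces of nilpotent
matrices, and it is known that a complex space of matrices satisfying $A^2=0$
has dimension at most $\lfloor n^2/4\rfloor$; see \cite{BrCh1993,SwMa2009}.
These theorems do not apply to half-radial matrices, which may have nonzero
eigenvalues. Moreover, the $2\times2$ block moves with the matrix, and it
cannot in general be split off from the whole space. On the metric side, Lewis
and Overton \cite{LeOv2020} studied the local manifold structure of the larger
set of matrices whose field of values is a disk centered at zero. Evert,
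Helton, Klep and McCullough \cite{EvHeKlMc2017} described linear pencils with a
circular symmetry that persists when matrices are substituted for the
variables. We are not aware of any earlier study of linear spaces of
half-radial matrices.

Here we prove that the bound $\lfloor n^2/4\rfloor$ extends from square-zero
matrices to all half-radial matrices, and that \eqref{eq:corner} is, up to
unitary similarity, the only extremal space. Allowing spaces that are linear
only over $\R$ brings nothing larger. We further show that the classical
sufficient condition $A^2=0$ becomes necessary in every complex space of
dimension greater than $\lfloor(n-1)^2/4\rfloor$, and we describe all such
spaces. Finally, we turn to the equality $\|A^k\|=2r(A)^k$, which says that
$\zeta^k$ attains the constant $2$ in Crouzeix's inequality. For a single
matrix, the cases $k=1$ and $k\geq2$ are alike \cite{Cr1971,HnTi2018}. For
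complex spaces they are not: with a fixed $k\geq2$, the maximum dimension grows
only linearly in $n$.

Section~\ref{sec:prelim} collects notation and tools.
Section~\ref{sec:spaces} contains the main results on half-radial spaces.
Higher powers are treated in Section~\ref{sec:crouzeix}, and
Section~\ref{sec:concl} lists the questions that remain open.

\section{Preliminaries}\label{sec:prelim}

We write $\mathcal{R}(A)$ and $\mathcal{N}(A)$ for the range and the null space
of $A$, and $\mathcal{V}_{max}(A)$ for its right singular subspace belonging to
the singular value $\|A\|$. Unit vectors $u,v$ with $Av=\|A\|u$ form a
\emph{pair of maximum singular vectors}; they also satisfy $A^*u=\|A\|v$. Put
\[
J\equiv\left[\begin{array}{cc}0&1\\0&0\end{array}\right],\qquad
d_n\equiv\left\lfloor\frac{n^2}{4}\right\rfloor,
\]
and note that
\begin{equation}\label{eq:dn}
d_n-d_{n-1}=\lfloor n/2\rfloor,\qquad d_n-d_{n-2}=n-1.
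\end{equation}
The following facts can be found in \cite[Lemma~4 and Theorem~2]{HnTi2018} and
\cite[Theorems~1.3-4 and 1.3-5]{GuRa1997}.

\begin{thm}\label{thm:known}
If $A\neq0$ is half-radial, then every pair $u,v$ of its maximum singular
vectors satisfies $Au=0$, $A^*v=0$ and $u\perp v$. Conversely, $J\oplus D$ is
half-radial whenever $r(D)\leq\frac12$, and so is every matrix with $A^2=0$.
\end{thm}

Unlike in \cite{HnTi2018}, we count the zero matrix as half-radial. A
\emph{real} (\emph{complex}) \emph{space} is a subset of $\C^{n\times n}$ that
is a linear space over $\R$ (over $\C$). In both cases the matrices may have
complex entries. The symbol $\dim$ refers to the complex dimension, and
$\dim_\R$ to the real one.

\begin{mydef}
A real or complex space is called half-radial if all its elements are
half-radial, and square-zero if all its elements satisfy $A^2=0$.
\end{mydef}

For a space $\cS$ and a subspace $\cF\subseteq\C^n$, define
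\[
\cS_\cF\equiv\{B\in\cS:\ Bf=B^*f=0\ \mbox{ for all } f\in\cF\}.
\]
The elements of $\cS_\cF$ have the form $0\oplus B'$ with respect to
$\cF\oplus\cF^\perp$. Hence $\cS_\cF$ can be regarded as a space of matrices of
order $n-\dim\cF$, without changing numerical radii or norms of powers. Our
inductions pass from $\cS$ to $\cS_\cF$. This is the same step as the passage
from a spectrahedron to one of its faces \cite{RaGo1995}.

Throughout, $\omega$ is a complex number of modulus one, and
\[
H_\omega(A)\equiv\omega A+\bar\omega A^*,\qquad\mbox{so that}\quad
\|H_\omega(A)\|\leq2r(A).
\]
As in \cite{LeOv2020}, we work with eigenvectors of $H_\omega(A)$ that are
polynomials in $\omega$. We need a standard perturbation formula, which we
include with its proof.

\begin{lem}\label{lem:pert}
Let $H,K$ be Hermitian, and let $(H+tK)z(t)=\lambda(t)z(t)$ for real $t$ near
zero, where $\lambda$ and $z$ are smooth, $\|z(t)\|$ is a nonzero constant, and
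$\lambda(0)$ is the largest eigenvalue of $H$. Then, at $t=0$,
\[
\ddot\lambda\,\|z\|^2=2\ip{(\lambda I-H)\dot z}{\dot z}.
\]
Moreover, $\dot\lambda=\ddot\lambda=0$ if and only if $Kz=0$.
\end{lem}

\begin{proof}
Differentiation gives $Kz=\dot\lambda z+(\lambda I-H-tK)\dot z$, and therefore
$\dot\lambda\|z\|^2=\ip{Kz}{z}$ for all small $t$. Thus
$\ddot\lambda\|z\|^2=2\re\ip{Kz}{\dot z}$. Substituting for $Kz$ and using
$\re\ip{z}{\dot z}=0$, we obtain the formula. The last claim follows because
$\lambda I-H$ is positive semidefinite.
\end{proof}

Let $k\geq1$. We call $A\in\cS$ with $A^k\neq0$ a \emph{$k$-regular} point of
$\cS$ (\emph{regular} if $k=1$) if $\dim\mathcal{V}_{max}(X^k)$ is constant for
$X\in\cS$ near $A$. This dimension is upper semicontinuous. Consequently, the
$k$-regular points form an open and dense subset of
$\{X\in\cS:\ X^k\neq0\}$. Near a $k$-regular point, the orthogonal projector
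$P(X)$ onto $\mathcal{V}_{max}(X^k)$ is a spectral projector of $(X^k)^*X^k$
given by an integral over a fixed contour. Hence $P(X)$ and $\|X^k\|$ depend
smoothly on $X\in\cS$ there.

\section{Dimension and structure of half-radial spaces}\label{sec:spaces}

We begin with examples and with the purely algebraic case of square-zero
spaces. Then we bound the dimension of a general half-radial space, and finally
we show that the large complex spaces reduce to the algebraic case.

\subsection{Basic examples}

For a subspace $\cP\subseteq\C^n$ of dimension $p$, the space
\[
\{X\in\C^{n\times n}:\ \mathcal{R}(X)\subseteq\cP\subseteq\mathcal{N}(X)\}
\]
is unitarily similar to \eqref{eq:corner}. We call it a \emph{corner}, and a
\emph{maximum corner} if its dimension $p(n-p)$ equals $d_n$. A space is
contained in a corner if and only if $AB=0$ for all its elements $A,B$; to see
this, take for $\cP$ the sum of their ranges. Corners are half-radial by
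Theorem~\ref{thm:known}, but there are half-radial spaces of other kinds.

\begin{exam}\label{ex:sharp}
Let $n\geq3$, and let $X$ range over the space \eqref{eq:corner} of order $n-1$
and dimension $d_{n-1}$. Let $x$ be the upper right entry of $X$. Since
$|x|\leq\|X\|$, the matrices $X\oplus[x/2]$ are half-radial. They form a complex
space of dimension $d_{n-1}$ containing matrices that are not nilpotent.
\end{exam}

In this example the nonzero eigenvalue sits in a summand that is common to the
whole space. This need not be the case.

\begin{exam}\label{ex:irr}
Consider the complex space of all matrices
\[
A=\left[\begin{array}{cccc}
0&-t&s&0\\0&0&0&s/3\\0&0&0&t/3\\0&0&0&s/3
\end{array}\right],\qquad s,t\in\C.
\]
If $|s|^2+|t|^2=1$, then $e_1$, $v=\bar se_3-\bar te_2$, $w=se_2+te_3$, $e_4$
form an orthonormal basis, and $A=e_1v^*+\frac13(w+se_4)e_4^*$. Hence $A$ is
unitarily similar to $J\oplus D$ with $\|D\|\leq\sqrt2/3<\frac12$. The space is
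therefore half-radial, although $A$ has the eigenvalue $s/3$. The common null
space is spanned by $e_1$, so that a common reducing subspace, or its orthogonal
complement, contains $e_1$. Applying the adjoints, we see that it contains
$e_2,e_3,e_4$ as well. Thus there is no nontrivial common reducing subspace.
\end{exam}

Even a square-zero space need not lie in a corner.

\begin{exam}\label{ex:four}
The matrices
\begin{equation}\label{eq:four}
\left[\begin{array}{cccc}
0&-t&s&\tau\\0&0&0&s\\0&0&0&t\\0&0&0&0
\end{array}\right],\qquad s,t,\tau\in\C,
\end{equation}
form a square-zero space of dimension $3$ in which some products are nonzero.
\end{exam}

The next lemma shows that square-zero spaces with a nonzero product are
comparatively small. It belongs to the circle of results in
\cite{BrCh1993,SwMa2009}, and its proof is modeled on the inductive proofs of
Schur's theorem on commuting matrices, such as \cite{Mi1998}.

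\begin{lem}\label{lem:anti}
Let $\cS\subseteq\C^{n\times n}$ be a complex square-zero space that is not
contained in a corner. Then $n\geq4$ and $\dim\cS\leq d_{n-2}+2$. If moreover
$\dim\cS>d_{n-1}$, then $n=4$ and $\cS$ is similar to the space
\eqref{eq:four}.
\end{lem}

\begin{proof}
Any two elements of $\cS$ anticommute. Choose $B,C\in\cS$ and $\xi\in\C^n$ with
$BC\xi\neq0$. Applying $BC$, $B$ and $C$ to a vanishing linear combination of
\begin{equation}\label{eq:basis}
BC\xi,\quad B\xi,\quad C\xi,\quad\xi,
\end{equation}
we find that these vectors are linearly independent. Hence $n\geq4$.

Let $\mathcal{N}$ be the common null space of the elements of $\cS$, let
$\mathcal{R}$ be the sum of their ranges, and put $p=\dim\mathcal{N}$,
$q=n-\dim\mathcal{R}$. All products of more than $\dim\cS$ elements of $\cS$
vanish, and so $p,q\geq1$. Transposition interchanges $p$ and $q$. When proving
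the bound we may therefore assume $q\leq p$, and we use induction on $n$.

Suppose that $q=1$, and take $\eta\notin\mathcal{R}$. Substituting
$\C^n=\C\eta+\mathcal{R}$ repeatedly into the definition of $\mathcal{R}$, we
see that $\C^n$ is spanned by $\eta$ and its images under products of elements
of $\cS$. By anticommutativity, $X\in\cS$ is determined by
$X\eta\in\mathcal{R}$. Hence $\dim\cS\leq n-1\leq d_{n-2}+2$.

Suppose that $q\geq2$, so that $p\geq2$. For a nonzero $w\in\mathcal{N}$ with
$BC\xi\notin\C w$, the operators induced by $\cS$ on $\C^n/\C w$ form a
square-zero space with a nonzero product. Its dimension is at most $d_{n-3}+2$.
An element of $\cS$ inducing the zero operator has the form $wy^*$. It
anticommutes with $\cS$, which gives $y\perp\mathcal{R}$. If
$\mathcal{N}\not\subseteq\mathcal{R}$, we choose $w\notin\mathcal{R}$, and
there is no such nonzero element. Otherwise, these elements form a space of
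dimension at most $q$. In that case $p+2\leq n-q$, because $B\xi$ and $C\xi$
are independent modulo $\mathcal{N}$. Thus
$q\leq\lfloor(n-2)/2\rfloor=d_{n-2}-d_{n-3}$, and the bound follows.

Finally, $d_{n-2}+2\leq d_{n-1}$ for $n\geq5$ by \eqref{eq:dn}. So
$\dim\cS>d_{n-1}$ forces $n=4$ and $\dim\cS=3$. Then \eqref{eq:basis} is a
basis, its first three vectors span $\mathcal{R}$, and $X\mapsto X\xi$ maps
$\cS$ bijectively onto $\mathcal{R}$. The element $X$ with $X\xi=BC\xi$
annihilates $\mathcal{R}$ by anticommutativity, and hence equals $BC$. In the
basis \eqref{eq:basis}, the matrix of $sB+tC+\tau BC$ is \eqref{eq:four}.
\end{proof}

\subsection{Bound on the dimension}

The following lemma is the key to this section. It estimates the dimension that
is lost when one block $J$ is removed, and it shows that the maximum loss is
possible only at a square-zero matrix.

\begin{lem}\label{lem:key}
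Let $\cS\subseteq\C^{n\times n}$ be a real half-radial space, let $A$ be a
regular point of $\cS$, and let $\cF$ be spanned by a pair $u,v$ of maximum
singular vectors of $A$. Then
\[
\dim_\R\cS-\dim_\R\cS_\cF\leq2n-2,
\]
and equality implies $A^2=0$.
\end{lem}

\begin{proof}
We may assume $\|A\|=1$. By Theorem~\ref{thm:known}, $A=J\oplus D$, where $D$
acts on the space $\cF^\perp$ of dimension $m=n-2$. The matrices
$R_\omega\equiv I-H_\omega(D)$ are positive semidefinite.

For $X\in\cS$ near $A$, put $\sigma(X)=\|X\|$ and
\[
v(X)=\frac{P(X)v}{\|P(X)v\|},\qquad u(X)=\frac{Xv(X)}{\sigma(X)},\qquad
z_\omega(X)=v(X)+\omega u(X).
\]
These functions are smooth. By Theorem~\ref{thm:known}, $\|z_\omega(X)\|^2=2$
and $H_\omega(X)z_\omega(X)=\sigma(X)z_\omega(X)$. Given $B\in\cS$, let dots
denote derivatives along $A+tB$ at $t=0$. Let $x$ and $y$ be the orthogonal
projections of $\dot u$ and $\dot v$ onto $\cF^\perp$, and put
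\[
\alpha=\ip{\dot u}{v},\qquad
\ii\gamma=\ip{\dot v}{v}-\ip{\dot u}{u},\qquad
a_\omega(B)=2\re(\omega\alpha),\qquad T_\omega B=y+\omega x.
\]
All these quantities are real-linear in $B$. Since $u(X),v(X)$ are orthonormal,
$\gamma$ is real and $\ip{\dot z_\omega}{z_{-\omega}}=\ii\gamma+a_\omega(B)$.
The matrix $I-H_\omega(A)$ acts as $0$ on $z_\omega$, as $2$ on $z_{-\omega}$,
and as $R_\omega$ on $\cF^\perp$. Lemma~\ref{lem:pert} therefore yields
\begin{equation}\label{eq:hess}
\ddot\sigma=\gamma^2+a_\omega(B)^2+\ip{R_\omega T_\omega B}{T_\omega B}
\qquad\mbox{for every }\omega.
\end{equation}
By the same lemma, $\dot\sigma=\ddot\sigma=0$ if and only if
\[
H_\omega(B)z_\omega=\bar\omega B^*v+B^*u+\omega Bv+\omega^2Bu=0
\]
for every $\omega$, i.e., if and only if $B\in\cS_\cF$.

In particular, $\cS_\cF$ is contained in the space
$\{B\in\cS:\ \dot\sigma=\gamma=0\}$, whose real codimension in $\cS$ is at most
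two. Let $\cL$ be a complement of $\cS_\cF$ in this space. On $\cL$, the
quadratic form $h(B)\equiv\ddot\sigma$ is positive definite, and it does not
depend on $\omega$. It suffices to assume $\dim_\R\cL\geq2m$, and to deduce
that $\dim_\R\cL=2m$ and $D^2=0$.

By \eqref{eq:hess}, the map $B\mapsto(a_\omega(B),R_\omega T_\omega B)$ is
injective on $\cL$. Thus $2m\leq1+2\,\mathrm{rank}\,R_\omega$, and every
$R_\omega$ is positive definite. Suppose that $T_\omega B=0$ for some
$B\in\cL$ and some $\omega$. Comparing \eqref{eq:hess} for $\omega$ and
$-\omega$, we get $T_{-\omega}B=0$, so that $x=y=0$. Choosing now $\omega'$
with $a_{\omega'}(B)=0$, we obtain $h(B)=0$ and $B=0$. Hence every $T_\omega$
is a bijection of $\cL$ onto $\cF^\perp$, and $\dim_\R\cL=2m$.

It remains to prove $D^2=0$, where we can assume $m\geq1$. Fix a basis
$B_1,\dots,B_{2m}$ of $\cL$ that is orthonormal with respect to $h$, and let
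$a\in\R^{2m}$ have the entries $a_i=a_\omega(B_i)$. By \eqref{eq:hess}, the
real basis $T_\omega B_i$ of $\cF^\perp$ has the Gram matrix $I-aa^T$ in the
real inner product $\re\ip{R_\omega\,\cdot}{\cdot}$. Thus $\|a\|<1$, and the
inverse of the Gram matrix is $I+\kappa aa^T$ with
$\kappa=(1-\|a\|^2)^{-1}>0$. Take $\xi\in\cF^\perp$, and put
$\tau_i=\ip{T_\omega B_i}{\xi}$ and $\mu=\sum_ia_i\tau_i$. Expanding
$R_\omega^{-1}\xi$ in the basis $T_\omega B_i$, we find
\[
\ip{R_\omega^{-1}\xi}{\xi}=\sum_i(\re\tau_i)^2+\kappa(\re\mu)^2.
\]
The left-hand side does not change when $\xi$ is multiplied by a number of
modulus one. This implies $\sum_i\tau_i^2+\kappa\mu^2=0$, and
\begin{equation}\label{eq:resolvent}
2\ip{R_\omega^{-1}\xi}{\xi}=\sum_i|\tau_i|^2+\kappa|\mu|^2
=\sum_i|\tau_i|^2+\Big|\sum_i\tau_i^2\Big|.
\end{equation}
Each $\tau_i$ is a polynomial in $\omega$ of degree at most one. Since
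$\bar\omega=\omega^{-1}$, identity \eqref{eq:resolvent} shows that
$|\sum_i\tau_i^2|$ agrees on the unit circle with a rational function of
$\omega$. The square of this function is a linear combination of
$\omega^{-2},\dots,\omega^{2}$. Hence the function has no poles other than $0$
and $\infty$, and these are at most simple. Consequently, \eqref{eq:resolvent}
is a linear combination of $\bar\omega,1,\omega$ for every $\xi$, and by
polarization
\[
R_\omega^{-1}=G_0+\omega G_1+\bar\omega G_1^*.
\]
Here $G_0$ is positive definite, being the mean of $R_\omega^{-1}$ over the
circle. Comparing the coefficients of $\omega^2$ and $\omega$ in
$R_\omega R_\omega^{-1}=I$, we get $DG_1=0$ and $G_1=DG_0$. Therefore
$D^2G_0=0$, and $D^2=0$.
\end{proof}

The bound and its equality case now follow by induction.

\begin{lem}\label{lem:bound}
Let $n\geq2$. Every real half-radial space $\cS\subseteq\C^{n\times n}$
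satisfies $\dim_\R\cS\leq2d_n$. If equality holds, then $\cS$ is a maximum
corner.
\end{lem}

\begin{proof}
The bound is trivial for matrices of order $0$ or $1$, where $\cS=\{0\}$. If
$\cS\neq\{0\}$, choose a regular point $A$. Lemma~\ref{lem:key}, induction on
$n$, and \eqref{eq:dn} give
\[
\dim_\R\cS\leq2d_{n-2}+2n-2=2d_n.
\]
If equality holds, then $A^2=0$ at every regular point, and by density on the
whole of $\cS$. The elements of $\cS$ then anticommute, so that the complex span
of $\cS$ is square-zero as well. Its dimension is at least $d_n$. Since
$d_n>d_{n-2}+2$ for $n\geq4$, Lemma~\ref{lem:anti} shows that it lies in a
corner. Comparing dimensions, we conclude that this corner is maximum and
equals $\cS$.
\end{proof}

\subsection{Algebraic structure of large spaces}

To go below the maximum dimension, we use the fact that a single element of
rank one restricts all the other elements of a half-radial space.

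\begin{lem}\label{lem:rankone}
If a half-radial space $\cS$ contains $yx^*$ with nonzero $x,y\in\C^n$, then
\[
By=0,\qquad B^*x=0,\qquad B^2x=0\qquad\mbox{for all }B\in\cS.
\]
\end{lem}

\begin{proof}
We may assume $\|x\|=\|y\|=1$. By Theorem~\ref{thm:known}, $x\perp y$. Put
$X_t=B+tyx^*$. Along a sequence $t\to+\infty$, we can choose pairs $u_t,v_t$ of
maximum singular vectors of $X_t$ with $u_t\to y$ and $v_t\to x$. From
$X_tu_t=0$ we get $Bu_t\in\C y$, and in the limit $By=\mu y$ for some
$\mu\in\C$. Then $X_ty=\mu y$. Since $(X_t^*)^2u_t=0$, we have
$\mu^2\ip{y}{u_t}=0$, and hence $\mu=0$. The same argument applied to the
adjoints gives $B^*x=0$. It follows that $X_t^2=B^2$. Finally, $X_t^2v_t=0$
implies $B^2x=0$.
\end{proof}

\begin{lem}\label{lem:gap}
Every complex half-radial space $\cS\subseteq\C^{n\times n}$ with
$\dim\cS>d_{n-1}$ is square-zero.
\end{lem}

\begin{proof}
We use induction on $n$. For $n\leq2$ every half-radial matrix satisfies
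$A^2=0$. Let $n\geq3$, and suppose that $\cS$ is not square-zero. Then it has a
regular point $A$ with $A^2\neq0$. Let $\cF$ be as in Lemma~\ref{lem:key}, and
put $m=n-2$. The inequality in that lemma is strict, and $\cS_\cF$ is a complex
space. Hence
\[
\dim\cS_\cF\geq\dim\cS-(n-2)>d_{m-1}.
\]
By induction, $\cS_\cF$ is square-zero. As $A^2$ vanishes on $\cF$, we reach a
contradiction once we show that it vanishes on $\cF^\perp$.
Lemma~\ref{lem:anti} leaves two possibilities.

First, let $\cS_\cF$ lie in a corner. Then $\cF^\perp$ is an orthogonal sum
$\cP\oplus\cQ$, and $\cS_\cF$ is contained in the span of the matrices $yx^*$
with $y\in\cP$ and $x\in\cQ$. For $p=\dim\cP$ and $q=\dim\cQ$ we have
\[
\dim\cS_\cF>d_{m-1}\geq\max\{pq-q,\ pq-p\}.
\]
Therefore, every nonzero $y\in\cP$, and also every nonzero $x\in\cQ$, occurs in
some nonzero element $yx^*$ of $\cS_\cF$. By Lemma~\ref{lem:rankone}, $A$
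vanishes on $\cP$ and $A^2$ vanishes on $\cQ$, as required.

Second, let $m=4$, and let $\cS_\cF$ be similar to \eqref{eq:four}. Then
$\cS_\cF$ is spanned by $B$, $C$ and $BC=yx^*$, where $x,y\in\cF^\perp$ are
nonzero. Since $BCx\neq0$, the vectors $BCx,Bx,Cx,x$ form a basis of
$\cF^\perp$, as in \eqref{eq:basis}. Lemma~\ref{lem:rankone} and polarization
give
\[
X^*x=0,\qquad(XY+YX)x=0\qquad\mbox{for all }X,Y\in\cS.
\]
By the first identity, $\cS_\cF\,x$ is the orthogonal complement of $x$ in
$\cF^\perp$, and it contains $Ax$. Choose $Z\in\cS_\cF$ with $(A-Z)x=0$. By the
second identity, $A-Z$ vanishes on $\cS_\cF\,x$ too. Hence $A=Z$ on
$\cF^\perp$, and $A^2$ vanishes there.
\end{proof}

We collect the results of this section in one theorem. It follows from
Theorem~\ref{thm:known} and Lemmas~\ref{lem:anti}, \ref{lem:bound} and
\ref{lem:gap}.

\begin{thm}\label{thm:main}
Let $n\geq2$. A complex half-radial space in $\C^{n\times n}$ has dimension at
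most $\lfloor n^2/4\rfloor$, and a real one has real dimension at most
$2\lfloor n^2/4\rfloor$. In both cases, the bound is attained precisely by the
maximum corners.

Moreover, for a complex space $\cS\subseteq\C^{n\times n}$ with
$\dim\cS>\lfloor(n-1)^2/4\rfloor$, the following conditions are equivalent:
\begin{enumerate}
\item $\|A\|=2r(A)$ for all $A\in\cS$,
\item $\mathcal{R}(A)\perp\mathcal{R}(A^*)$ for all $A\in\cS$,
\item $\cS$ is unitarily similar to a subspace of \eqref{eq:corner} for some
$p$, or $n=4$ and $\cS$ is similar to \eqref{eq:four}.
\end{enumerate}
\end{thm}

By Example~\ref{ex:sharp}, the threshold $\lfloor(n-1)^2/4\rfloor$ cannot be
lowered for any $n\geq3$. Example~\ref{ex:irr} shows that at the threshold, for
$n=4$, there are already irreducible spaces with nonzero eigenvalues.

\section{Spaces attaining the bound in Crouzeix's inequality}
\label{sec:crouzeix}

Crouzeix's inequality $\|p(A)\|\leq2\max_{\zeta\in W(A)}|p(\zeta)|$, for
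polynomials $p$, has recently been proved by Jin \cite{Ji2026} and by Lorist
and Schwenninger \cite{LoSc2026}. We are concerned only with the classical case
$p(\zeta)=\zeta^k$, $k\geq1$. Let us call $A$ \emph{$k$-extremal} if
\[
\|A^k\|=2r(A)^k.
\]
The $1$-extremal matrices are the half-radial ones. For $k\geq2$, the structure
of a single $k$-extremal matrix is given by Crabb's theorem
\cite[Theorem~2]{Cr1971}; see also \cite[Section~4]{HnTi2018}. To state it, put
\[
w_0=w_{k-1}=\sqrt2,\qquad w_1=\dots=w_{k-2}=1,\qquad w_{-1}=w_k=0.
\]
Orthonormal vectors $f_0,\dots,f_k$ will be called a \emph{chain} of a nonzero
matrix $A$ if
\begin{equation}\label{eq:chain}
Af_j=r(A)w_jf_{j+1},\qquad A^*f_j=r(A)w_{j-1}f_{j-1},\qquad j=0,\dots,k,
\end{equation}
where $f_{-1}=f_{k+1}=0$. The span of a chain reduces $A$. On this span, $A$ is
$r(A)$ times the Crabb--Choi--Crouzeix matrix $C_k$, the weighted shift of order
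$k+1$ with the weights $w_0,\dots,w_{k-1}$. It satisfies $r(C_k)=1$ and
$\|C_k^k\|=2$.

\begin{thm}[Crabb]\label{thm:crabb}
Let $k\geq2$, and let $A\neq0$ be $k$-extremal. Then every unit vector in
$\mathcal{V}_{max}(A^k)$ is the first vector $f_0$ of a chain of $A$.
\end{thm}

In particular, $k\leq n-1$. Conversely, the first vector of any chain of such a
matrix lies in $\mathcal{V}_{max}(A^k)$, because $w_0\cdots w_{k-1}=2$.

\begin{exam}\label{ex:diag}
Let $\ell=\lfloor n/(k+1)\rfloor$. If $X\in\C^{\ell\times\ell}$ is normal, then
$(X\otimes C_k)\oplus0\in\C^{n\times n}$ is unitarily similar to a direct sum of
multiples of $C_k$ and a zero block, and so it is $k$-extremal. Diagonal
matrices $X$ give a complex space of dimension $\ell$. Hermitian matrices $X$
give a real space of real dimension $\ell^2$.
\end{exam}

\begin{exam}\label{ex:sympl}
Let $n\geq3$ be odd, and let $\Omega$ be a real orthogonal skew-symmetric matrix
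of order $n-1$. Consider the matrices
\[
A=\left[\begin{array}{cc}0&x^T\Omega\\x&0\end{array}\right],\qquad
x\in\C^{n-1}.
\]
If $\|x\|=1$, then $A=f_1f_0^*+f_2f_1^*$, where $f_0=0\oplus\Omega^T\bar x$,
$f_1=e_1$ and $f_2=0\oplus x$. These vectors are orthonormal, since
$x^T\Omega x=0$. Thus $A$ is unitarily similar to $(C_2/\sqrt2)\oplus0$, and we
obtain a complex space of $2$-extremal matrices of dimension $n-1$. For $n=3$
this is a form of the familiar nilpotent space that cannot be triangularized;
see \cite{MaOmRa1991}.
\end{exam}

Suppose that $A$ is a $k$-regular point of $\cS$, and that all matrices of $\cS$
near $A$ are $k$-extremal. Then $r(X)=(\|X^k\|/2)^{1/k}$ is smooth near $A$.
Every chain of $A$ extends to a smooth family of chains $f_j(X)$: normalize
$P(X)f_0$ and apply Theorem~\ref{thm:crabb}. The following counterpart of
Lemma~\ref{lem:key} applies to any smooth family of chains. In its proof and
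later, $\partial$ and $\bar\partial$ denote the Wirtinger derivatives with
respect to a complex variable $t$, evaluated at $t=0$.

\begin{lem}\label{lem:local}
Let $k\geq2$, let $\cS\subseteq\C^{n\times n}$ be a complex space, and suppose
that the matrices $X\in\cS$ near a nonzero $A\in\cS$ have chains
$f_0(X),\dots,f_k(X)$ depending smoothly on $X$. Let $\cF$ be the span of the
chain of $A$.
\begin{enumerate}
\item If $B\in\cS$ and $r(A+tB)=r(A)+o(t^2)$ for real $t\to0$, then
$B\in\cS_\cF$.
\item $\dim\cS-\dim\cS_\cF\leq n-1$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:chain}, $r(X)$ is smooth near $A$, and the vector
\[
z_\omega=f_0+\sqrt2\sum_{j=1}^{k-1}\omega^jf_j+\omega^kf_k
\]
satisfies $H_\omega(X)z_\omega(X)=2r(X)z_\omega(X)$. By Lemma~\ref{lem:pert},
for each $\omega$ the assumption on $B$ in the first claim is equivalent to
\begin{equation}\label{eq:flat}
H_\omega(B)z_\omega(A)=0.
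\end{equation}
Let this assumption hold. The coefficient of $\omega^k$ in \eqref{eq:flat}
gives $Bf_{k-1}(A)=0$.

We show that $\ii B$ satisfies the assumption too. For complex $t$, the number
$\lambda(t)=2r(A+tB)^2$ is an eigenvalue of $M(t)=(A+tB)^*(A+tB)$ with the unit
eigenvector $v(t)=f_{k-1}(A+tB)$. Put $v=v(0)$ and $N=\lambda(0)I-M(0)$. We
differentiate $M(t)v(t)=\lambda(t)v(t)$ and use $Bv=0$. This gives
$\partial\lambda=\bar\partial\lambda=0$ and
\[
N\partial v=0,\qquad N\bar\partial v=B^*Av,\qquad
\partial^2\lambda=2\ip{A^*B\,\partial v}{v}
=2\ip{\partial v}{N\bar\partial v}=0.
\]
Hence $\lambda(t)=\lambda(0)+c|t|^2+o(|t|^2)$, and $c=0$ by the assumption.
Thus \eqref{eq:flat} holds for both $B$ and $\ii B$. Therefore
$Bz_\omega(A)=B^*z_\omega(A)=0$ for all $\omega$, i.e., $B\in\cS_\cF$.

It follows that the real-linear map $B\mapsto H_1(B)z_1(A)$ has the null space
$\cS_\cF$. Its values have a real inner product with $z_1(A)$, so that its real
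rank is at most $2n-1$. This rank equals $2(\dim\cS-\dim\cS_\cF)$, which proves
the second claim.
\end{proof}

As a first consequence, the bound of Theorem~\ref{thm:main} for complex spaces
remains valid when each matrix is allowed to have its own exponent.

\begin{thm}\label{thm:mixed}
Let $n\geq2$, and let $\cS\subseteq\C^{n\times n}$ be a complex space in which
every matrix $A$ is $k$-extremal for some $k=k(A)\geq1$. Then
$\dim\cS\leq\lfloor n^2/4\rfloor$. For $n\geq4$, equality holds if and only if
$\cS$ is a maximum corner.
\end{thm}

\begin{proof}
We use induction on $n$, the bound being trivial for orders $0$ and $1$. If
$\cS$ is half-radial, we apply Theorem~\ref{thm:main}. Otherwise, the matrices
that are not half-radial form a nonempty open subset of $\cS$. It is covered by
the closed sets of $k$-extremal matrices, $k=2,\dots,n-1$. One of these sets
has interior points in $\cS$, and among them there is a $k$-regular point.
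Lemma~\ref{lem:local}, the induction hypothesis, and \eqref{eq:dn} give
\[
\dim\cS\leq n-1+d_{n-k-1}\leq n-1+d_{n-3}=d_{n-1}+1.
\]
This is at most $d_n$, and less than $d_n$ for $n\geq4$.
\end{proof}

For $n=3$, Example~\ref{ex:sympl} provides another space of maximum dimension.

Now let $k\geq2$ be fixed. Iterating Lemma~\ref{lem:local} would give only a
quadratic bound. To obtain a linear one, we use a relation between two
different chains. It involves three consecutive vectors of each chain, and so
it has no analogue for $k=1$.

\begin{lem}\label{lem:two}
Let $k\geq2$, let $\cS$ be a complex space of $k$-extremal matrices, and let
$A$ be a $k$-regular point with $r(A)=1$. Let $f_0,\dots,f_k$ be a chain of
$A$, and let $\cF$ be its span. There is a dense subset $\mathcal{G}$ of
$\cS_\cF$ with the following property. If $Z\in\mathcal{G}$,
$\rho\equiv r(A+Z)>1$, and $g_0,\dots,g_k$ is a chain of $A+Z$, then for all
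$B\in\cS$
\begin{equation}\label{eq:two}
\begin{split}
w_1\ip{Bf_0}{g_1}&=\rho\,w_0\ip{Bf_1}{g_2},\\
w_0\ip{B^*f_2}{g_1}&=\rho\,w_1\ip{B^*f_1}{g_0}.
\end{split}
\end{equation}
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\cF^\perp$. For $Z\in\cS_\cF$, the
matrix $X=A+Z$ commutes with $\Pi$ and agrees with $A$ on $\cF$. Fix $B\in\cS$,
and consider the linear system
\begin{equation}\label{eq:system}
\begin{aligned}
\Pi Bf_j+Xx_j&=w_jx_{j+1},&\qquad X^*x_{j+1}&=w_jx_j,\\
\Pi B^*f_{j+1}+X^*y_{j+1}&=w_jy_j,&Xy_j&=w_jy_{j+1},
\end{aligned}
\qquad j=0,1,
\end{equation}
for the unknown vectors $x_0,x_1,x_2,y_0,y_1,y_2\in\C^n$.

This system is solvable for all small $Z$. Indeed, $2$ is a singular value of
$X^k$. By $k$-regularity and continuity, all singular values of $X^k$ that
differ from the largest one are less than $2$. Hence $\|X^k\|=2$, $r(X)=1$, and
$f_0,\dots,f_k$ is a chain of the $k$-regular point $X$. Extend it to a smooth
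family of chains $f_j(t)$ of $X+tB$, $t\in\C$. Differentiating
\eqref{eq:chain}, we see that $x_j=\Pi\,\partial f_j$ and
$y_j=\Pi\,\bar\partial f_j$ solve \eqref{eq:system}.

The coefficient matrix of \eqref{eq:system} does not depend on $B$, and its
entries are polynomials in the real coordinates of $Z$. The inhomogeneous terms
do not depend on $Z$. Let $s$ be the maximum rank of the coefficient matrix,
and let $\mathcal{G}$ be the dense subset of $\cS_\cF$ where it is attained.
All minors of order $s+1$ of the augmented matrix vanish for small $Z$, and
hence identically. Therefore \eqref{eq:system} is solvable for every
$Z\in\mathcal{G}$.

Let now $Z\in\mathcal{G}$ and $\rho>1$. The restriction of $X^k$ to $\cF$ has
norm $2<2\rho^k$. Thus $g_0$, and with it the whole chain $g_0,\dots,g_k$, lies
in $\cF^\perp$. Put $\xi_j=\ip{x_j}{g_j}$ and $\eta_j=\ip{y_j}{g_j}$. By
\eqref{eq:chain}, the homogeneous equations in \eqref{eq:system} give
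$\xi_j=\rho\,\xi_{j+1}$ and $\eta_{j+1}=\rho\,\eta_j$ for $j=0,1$. The
remaining equations then yield
\[
\ip{Bf_j}{g_{j+1}}=w_j(1-\rho^2)\xi_{j+1},\qquad
\ip{B^*f_{j+1}}{g_j}=w_j(1-\rho^2)\eta_j.
\]
Comparing $j=0$ with $j=1$, we obtain \eqref{eq:two}.
\end{proof}

Letting $\rho\to\infty$ in \eqref{eq:two} forces orthogonality relations on the
chains of matrices in $\cS_\cF$. The next lemma keeps track of them.

\begin{lem}\label{lem:three}
Let $k\geq2$, and let $\cS$ be a complex space of $k$-extremal matrices. Let
$\cE_0,\cE_1,\cE_2$ be subspaces of $\C^n$ such that every nonzero matrix in
$\cS$ has a chain with $f_j\in\cE_j$ for $j=0,1,2$. Then
\[
\dim\cS\leq\dim\cE_0+\dim\cE_1+\dim\cE_2.
\]
\end{lem}

\begin{proof}
We call such chains admissible, and use induction on $\dim\cS$. Let
$\cS\neq\{0\}$. The first vectors of admissible chains of $X\neq0$ are the unit
vectors of the nonzero subspace
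\[
\{f\in\C^n:\ P(X)f=f,\ \ X^jf\in\cE_j\ \mbox{ for }j=0,1,2\}.
\]
On the set of $k$-regular points, this is the null space of a matrix depending
smoothly on $X$. Choose a $k$-regular point $A$ at which its dimension is
smallest, scaled so that $r(A)=1$. The dimension is then constant near $A$, and
hence there is a smooth family of admissible chains $f_j(X)$ near $A$. Write
$f_j=f_j(A)$, and let $\cF$ be the span of this chain.

We first show that, for $B\in\cS$,
\begin{equation}\label{eq:test}
Bf_0\perp\cE_1\quad\mbox{and}\quad B^*f_1\perp\cE_0
\qquad\Longrightarrow\qquad B\in\cS_\cF.
\end{equation}
Along the real line $X=A+tB$, we differentiate
$w_0r(X)=\ip{Xf_0(X)}{f_1(X)}$ and use \eqref{eq:chain}. This gives
$w_0\dot r=\re\ip{Bf_0(X)}{f_1(X)}$. At $t=0$ we therefore have
\[
w_0\dot r=\re\ip{Bf_0}{f_1},\qquad
w_0\ddot r=\re\ip{\dot f_0}{B^*f_1}+\re\ip{Bf_0}{\dot f_1}.
\]
Both expressions vanish, because $f_1,\dot f_1\in\cE_1$ and
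$\dot f_0\in\cE_0$. Thus \eqref{eq:test} follows from Lemma~\ref{lem:local}.

Define $\mathcal{T}=\{B\in\cS:\ Bf_1\perp\cE_2\}$ and
\begin{align*}
\cE_0'&=\{g\in\cE_0:\ g\perp B^*f_1\ \mbox{ for all }B\in\cS\},\\
\cE_1'&=\{g\in\cE_1:\ g\perp Bf_0\ \mbox{ for all }B\in\mathcal{T}\},\\
\cE_2'&=\{g\in\cE_2:\ g\perp Bf_1\ \mbox{ for all }B\in\cS\},
\end{align*}
and put $c_j=\dim\cE_j-\dim\cE_j'$. The codimension of $\mathcal{T}$ in $\cS$
is $c_2$. Within $\mathcal{T}$, the two conditions in \eqref{eq:test} amount to
at most $c_1+c_0$ complex linear equations. Hence
\begin{equation}\label{eq:count}
\dim\cS-\dim\cS_\cF\leq c_0+c_1+c_2.
\end{equation}

Take a nonzero $Z\in\cS_\cF$. With $\mathcal{G}$ from Lemma~\ref{lem:two},
choose $Z_s\in\mathcal{G}$, $s=1,2,\dots$, such that $Z_s/s\to Z$. Then
$r(A+Z_s)\to\infty$. For large $s$, let $g_j^{(s)}$ be an admissible chain of
$A+Z_s$. Along a subsequence, these chains converge to an admissible chain
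$g_j$ of $Z$. The left-hand sides of \eqref{eq:two} stay bounded, and so
$\ip{Bf_1}{g_2}=\ip{B^*f_1}{g_0}=0$ for all $B\in\cS$. If $B\in\mathcal{T}$,
then $\ip{Bf_1}{g_2^{(s)}}=0$, and \eqref{eq:two} gives
$\ip{Bf_0}{g_1^{(s)}}=0$ for all large $s$. Thus $g_j\in\cE_j'$ for $j=0,1,2$.

Since $A\notin\cS_\cF$, the induction hypothesis applies to $\cS_\cF$ and the
subspaces $\cE_j'$. Together with \eqref{eq:count}, it proves the lemma.
\end{proof}

We now take $\cE_0=\cE_1=\cE_2=\C^n$. Combining the result with
Examples~\ref{ex:diag} and \ref{ex:sympl}, the latter padded with a zero row
and column for even $n$, we arrive at the following theorem.

\begin{thm}\label{thm:linear}
Let $2\leq k\leq n-1$, and let $\delta_k(n)$ be the maximum dimension of a
complex space $\cS\subseteq\C^{n\times n}$ such that $\|A^k\|=2r(A)^k$ for all
$A\in\cS$. Then
\[
\left\lfloor\frac{n}{k+1}\right\rfloor\leq\delta_k(n)\leq3n,
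\qquad\mbox{and}\qquad
\delta_2(n)\geq2\left\lfloor\frac{n-1}{2}\right\rfloor.
\]
\end{thm}

Complex linearity is essential here. By Example~\ref{ex:diag}, real spaces of
$k$-extremal matrices have quadratic growth for every fixed $k$. For $k=1$, in
contrast, Theorem~\ref{thm:main} shows that the largest real spaces are
automatically complex.

\section{Conclusions}\label{sec:concl}

We have determined the largest real and complex subspaces on which the 2-norm
equals twice the numerical radius, as well as all complex subspaces of this
kind with dimension above $\lfloor(n-1)^2/4\rfloor$. The freedom that a single
half-radial matrix has in its second block disappears in these spaces, and only
square-zero matrices remain. We do not know whether real spaces have an
analogous threshold at $2\lfloor(n-1)^2/4\rfloor$.

For a fixed power $k\geq2$, we have found the order of growth of $\delta_k(n)$
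in $n$, but not its exact value. The constant $3$ in Theorem~\ref{thm:linear}
is probably not optimal, and we know of no example with $\delta_k(n)>n-1$.
Finally, all matrices considered in Theorem~\ref{thm:mixed} have a disk
centered at zero as their field of values. It would be interesting to know
whether this property alone bounds the dimension of a complex space by
$\lfloor n^2/4\rfloor$.

\end{document}
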